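\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\mloc}{\mathcal{M}^{\operatorname{loc}}}
\newcommand{\ds}{\delta^\star}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Sharp Sample Size Threshold for Robust Gaussian Covariance Estimation under Star-Shaped Constraints without Eigenvalue Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ozminkowski, Jiang and Neykov use local metric entropy to bound the minimax risk of estimating a Gaussian covariance matrix in a star-shaped set $K\subseteq\R^{n\times n}$, when a fraction $\varepsilon$ of the $N$ observations is corrupted. Their constants depend on bounds for the eigenvalues. We determine how far this dependence can be removed. Our loss is the squared affine-invariant Frobenius distance capped at $1$, which is equivalent to squared total variation. Let $\kappa\le\infty$ be the ratio of the eigenvalue bounds and let $L=\log(en)\wedge\log\log(e^e\kappa)$. For $N\ge CL$ we prove
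\[
\big(\varepsilon^2\vee\ds(CN)^2\big)\wedge d^2\ \lesssim\ \risk\ \lesssim\ \big(\varepsilon^2\vee\ds(N/C)^2\big)\wedge d^2
\]
with constants free of $n$ and $\kappa$. Here $\ds$ is the local entropy fixed point and $d$ is the diameter, both in the same distance. The condition on $N$ is sharp. For every $N\le L/12$ we construct a star-shaped set whose risk is at least $1/2$ without corruption, although the right-hand side is $O(1/N)$. Convex sets have no such threshold. Neither does the corruption term: for every set of positive definite matrices, the risk under corruption is at most a constant times the sum of $\varepsilon^2$, $1/N$ and the uncorrupted risk with $N/C$ observations.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $N$ observations are drawn from $N(0,\Sigma)$, that an adversary replaces up to $\varepsilon N$ of them, and that $\Sigma$ lies in a known star-shaped set $K$. Ozminkowski, Jiang and Neykov \cite{ojn} showed that the squared Frobenius risk is, up to a factor $\log^2(1/\varepsilon)$ and truncation at the diameter, the larger of $\varepsilon^2$ and a local entropy term. They assume that $N$ dominates the local entropy at every radius, for which $N\gtrsim n^2$ suffices. They also assume that all eigenvalues lie in a fixed interval $[c_0,c_1]$, and their bounds drift apart as $\kappa=c_1/c_0$ grows. Can the result be made uniform in $\kappa$?

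In the ordinary Frobenius norm it cannot, for a trivial reason. When $n=1$, the isometric sets $[1,2]$ and $[\kappa-1,\kappa]$ have risks of order $1/N$ and $1\wedge\kappa^2/N$. So the question has to be asked in the relative Frobenius norm, the standard loss for ill-conditioned Gaussians. We answer it for each of the two terms.

The entropy term becomes uniform exactly when $N$ is at least of order $\log n\wedge\log\log\kappa$ (Theorem \ref{thm:main}). Below this threshold there are star-shaped sets with the local entropy of a line segment at all radii up to $1$, on which every estimator has constant risk. Other metric quantities do not repair this. In a slightly smaller range of $N$, two bi-Lipschitz equivalent star-shaped sets can have risks of order $1$ and $O(1/N)$ (Corollary \ref{cor:twins}). No threshold occurs for convex sets (Corollary \ref{cor:convex}).

The corruption term is always uniform. On any constraint set, corruption costs at most constant factors in the sample size and the risk, plus $O(\varepsilon^2+1/N)$ (Theorem \ref{thm:additive}).

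\subsection{Related Literature}

\subsubsection{Mean estimation}
Local entropy gives the minimax rate for a Gaussian mean under convex constraints \cite{neykov}, and under star-shaped constraints with corruption \cite{pn}, up to the breakdown point \cite{peng}. In this theory star-shaped sets behave like convex ones, because contraction towards the center multiplies all distances by the same factor. Our lower bound exploits the failure of this property for covariances. Hammami \cite{hammami} treats means under known anisotropic noise, with sharp rates on balls and subspaces. There the testing geometry is the same at every parameter value, whereas here it changes from point to point.

\subsubsection{Covariance estimation}
The closest work is \cite{ojn}. Guarantees free of the condition number are known for unconstrained covariances \cite{dkk,ashtiani} and for graphical models \cite{dmr2}. They count parameters and do not give entropy rates for general sets. Our use of many scales resembles the recursive preconditioning of \cite{klsu}. The disappearance of $\log^2(1/\varepsilon)$ in our loss comes from classical Scheff\'e tests \cite{dl,cgr}, and we do not claim that step as new.

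\subsubsection{Relevant results on general distribution classes}
Local entropy and tournaments go back to Le Cam \cite{lecam} and Birg\'e \cite{birge}; see also \cite{yb}. Their upper bounds require entropy control at every Hellinger radius. This includes global entropy, which grows with $\kappa$ and is infinite for a cone. Our threshold is the exact price of dispensing with it.

For general classes, learnability does not imply robust learnability \cite{bbkl,lbk}. Theorem \ref{thm:additive} shows that no class of centered nondegenerate Gaussians exhibits this separation. Its proof follows the template of building a list and then selecting from it \cite{hklm,bbkl}. It also uses the conditioning argument of \cite{rt} and a local stability property of Gaussians proved in quantum form in \cite[Theorem 4]{girardi}. The new ingredient is Lemma \ref{lem:rotation}.

\subsection{Notation and Definitions}

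We write $P_A=N(0,A)$ and $p_A$ for its density. Eigenvalues are ordered as $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. The letters $a$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending at most on the radius factor $c$ below.

For $A,B\succ0$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A^{-1}B$ and set
\[
\rho(A,B)=\Big(\sum_i\log^2\mu_i\Big)^{1/2},\qquad D(A,B)=\|A^{-1/2}(B-A)B^{-1/2}\|_F .
\]
The function $\rho$ is a metric, invariant under $A\mapsto VAV\T$ for invertible $V$ \cite[Chapter 6]{bhatia}. Its closed balls $\mathbb B(A,\delta)$ are compact. After capping at $1$ it is equivalent to $\|A^{-1/2}BA^{-1/2}-I\|_F$. All metric notions refer to $\rho$. For $s\ge0$ put $A_s=A+sI$, $\rho_s(A,B)=\rho(A_s,B_s)$ and $D_s(A,B)=D(A_s,B_s)$.

\begin{definition}[Local metric entropy]
Fix $c\ge2$. Let $\mloc_K(\delta,c)$ be the largest size of a $\delta/c$-separated subset of $K\cap\mathbb B(A,\delta)$, over all $A\in K$. For $x>0$ define
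\[
\ds(x)=\sup\big\{\delta\in(0,1]:\ x\delta^2\le\log\mloc_K(\delta,c)\big\},\qquad \sup\emptyset=0 .
\]
\end{definition}

\begin{definition}[Minimax risk]
Let
\[
\risk(K,N,\varepsilon)=\inf_{\hat\Sigma}\sup_{\Sigma\in K}\sup_{\mathcal C}\E\big[\rho(\hat\Sigma(\mathcal C(\tilde X)),\Sigma)^2\wedge1\big].
\]
Here $\mathcal C$ sees the clean sample $\tilde X$ and replaces at most $\varepsilon N$ of its $N$ points. Estimators and adversaries may be randomized. We put $d=1\wedge\operatorname{diam}K$, so that $\risk\le d^2$.
\end{definition}

\begin{lemma}\label{lem:facts}
Let $A,B\succ0$ and $\rho=\rho(A,B)$.
\begin{enumerate}[label=(\roman*)]
\item $\rho\le D(A,B)$. If $\rho\le2$, then $D(A,B)\le1.2\rho$ and $\KL(P_A\|P_B)\le\rho^2$.
\item $(\rho\wedge1)/200\le\TV(P_A,P_B)\le\rho$.
\item If $\rho\le1/10$, then $P_A^{\otimes m}(E)^2\le e^{m\rho^2}P_B^{\otimes m}(E)$ for every event $E$.
\item If $A=\sum_i\alpha_iu_iu_i\T$ and $B=\sum_j\beta_jv_jv_j\T$ are eigendecompositions, then
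\begin{equation}\label{eq:terms}
D_s(A,B)^2=\sum_{i,j}f_{ij}(s),\qquad f_{ij}(s)=\frac{(\alpha_i-\beta_j)^2\langle u_i,v_j\rangle^2}{(\alpha_i+s)(\beta_j+s)} .
\end{equation}
Hence $D_s$ decreases continuously to $0$, and $D_{s/2}\le2D_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $D^2=\sum_i4\sinh^2(\frac12\log\mu_i)$, so $\rho\le D\le2\sinh(\rho/2)$. The two Kullback--Leibler divergences sum to $D^2/2$. The upper bound in (ii) follows from Pinsker's inequality. The lower bound follows from $\TV\ge\frac1{100}\{1\wedge(\sum_i(\mu_i-1)^2)^{1/2}\}$, which is \cite[Theorem 1.1]{dmr}. Part (iii) is Cauchy--Schwarz, since $\int p_A^2/p_B=\prod_i(1-(\mu_i^{-1}-1)^2)^{-1/2}\le e^{\rho^2}$. For (iv), use $u_i\T(B-A)v_j=(\beta_j-\alpha_i)\langle u_i,v_j\rangle$.
\end{proof}

\begin{lemma}\label{lem:count}
If $2\ds(x)<\eta\le u\le1$ and $A\in K$, then an $\eta$-separated subset of $K\cap\mathbb B(A,u)$ has at most $e^{2xu^2}$ points.
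\end{lemma}

\begin{proof}
For $\delta\in(\ds(x),1]$, a ball of radius $\delta$ in $K$ is covered by at most $e^{x\delta^2}$ balls of radius $\delta/2$ centered in $K$. Apply this at $\delta=u,u/2,\dots$ until the radius falls below $\eta/2$. Each final ball contains at most one of the points.
\end{proof}

\subsection{Problem Set-Up}

\paragraph*{Conditions}
\begin{enumerate}[label=(\arabic*)]
\item The clean observations are independent with law $P_\Sigma$, where $\Sigma$ lies in a known nonempty set $K$ of positive definite $n\times n$ matrices.\label{c1}
\item At most $\varepsilon N$ observations are replaced, and $\varepsilon\in[0,1]$ is known.\label{c2}
\item $K$ is star-shaped: it contains the segment from some center $\Sigma_\circ\in K$ to each of its points.\label{c3}
\item All eigenvalues of all members of $K$ lie in an interval $[c_0,\kappa c_0]$. We allow $\kappa=\infty$, which means no restriction.\label{c4}
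\end{enumerate}
Conditions \ref{c1} and \ref{c2} hold throughout. The threshold is
\[
L=\log(en)\wedge\log\log(e^e\kappa).
\]

\begin{remark}
Because the loss is capped, our upper bounds have content only when $\varepsilon$ is below a small absolute constant. We do not optimize that constant.
\end{remark}

\subsection{Organization}
Section \ref{sec:lower} constructs the sets on which the entropy rate fails. Section \ref{sec:upper} shows that it cannot fail at larger sample sizes. Section \ref{sec:combined} states the threshold and the additivity of corruption. Section \ref{sec:examples} treats convex sets and the bi-Lipschitz pair. Longer proofs are in the appendices.

\section{Lower Bound}\label{sec:lower}

We first record the usual lower bounds, which need no eigenvalue condition in this metric. The two lemmas of this section are proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:standard}
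For every $K$ we have $\risk(K,N,0)\ge\ds(12N)^2/(32c^2)$. If $K$ is star-shaped, then also
\[
\risk(K,N,\varepsilon)\gtrsim(\varepsilon^2\vee N^{-1})\wedge d^2
\qquad\text{and}\qquad
\ds(x)^2\ge d^2\wedge\frac{\log2}{x}.
\]
\end{lemma}

Now we describe the construction. In a normed space, a star-shaped set with $\ell$ well-separated points contains a scaled copy of them at every smaller radius. We arrange instead that the $\ell$ points merge one at a time as they move towards the center. No small ball then sees more than a few of them.

\begin{definition}[Combs]\label{def:comb}
Let $\ell\ge4$ and $\Lambda\ge e^5$, and put $b_j=\Lambda^{-j}$. Define the $2\ell\times2\ell$ matrices
\[
\Sigma_0^-=\operatorname{diag}(b_0,\dots,b_{\ell-1},b_\ell I_\ell),\qquad
\Sigma_0^+=\operatorname{diag}(b_1,\dots,b_\ell,b_\ell I_\ell).
\]
For $1\le j\le\ell$, obtain $\Sigma_j^-$ from $\Sigma_0^-$ by lowering the $j$th diagonal entry to $b_j$. Obtain $\Sigma_j^+$ from $\Sigma_0^+$ by raising it to $b_{j-1}$. Set
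\[
\Sigma_j^\pm(t)=(1-t)\Sigma_j^\pm+tI,\qquad K^\pm=\{\Sigma_j^\pm(t):0\le j\le\ell,\ 0\le t\le1\}.
\]
\end{definition}

Both sets are star-shaped with center $I$, and their eigenvalues lie in $[\Lambda^{-\ell},1]$. The set $K^+$ is used only in Section \ref{sec:examples}.

\begin{lemma}\label{lem:comb}
For all $\delta\in(0,1]$ and $c\ge2$ we have $\mloc_{K^\pm}(\delta,c)\le c^7$. If $N\log\Lambda+2\le\log\ell$, then $\risk(K^-,N,0)\ge1/2$.
\end{lemma}

\begin{theorem}\label{thm:lower}
For all $n$, $\kappa$ and $1\le N\le L/12$, there is a set $K$ of diagonal matrices satisfying Conditions \ref{c3} and \ref{c4} such that
\[
\risk(K,N,0)\ge\frac12,\qquad\text{while}\qquad\ds(x)^2\le\frac{7\log c}{x}\quad\text{for all }x>0,\ c\ge2.
\]
\end{theorem}

\begin{proof}
Take $\Lambda=e^5$ and $\ell=\lceil e^{7N}\rceil$. Since $L\ge12N$, we have $2\ell\le n$ and $\Lambda^\ell\le\kappa$. Pad the matrices of $K^-$ with an identity block and apply Lemma \ref{lem:comb}.
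\end{proof}

\section{Upper Bound}\label{sec:upper}

The combs make it hard to find a ball of constant radius containing $\Sigma$. Once such a ball is known, a standard tournament attains the entropy rate. So the main task is to construct the following object.

\begin{definition}[Pilot]
An $(m,\beta)$-pilot for $K$ is an estimator $\bar\Sigma$, based on $m$ clean observations, with $\Prob_\Sigma(\rho(\bar\Sigma,\Sigma)>1/12)\le\beta$ for all $\Sigma\in K$.
\end{definition}

\subsection{Algorithm}

Assume Conditions \ref{c3} and \ref{c4}. By affine invariance we take the center to be $I$, and then all eigenvalues lie in $[1/\kappa,\kappa]$. Since $A_s/(1+s)\in K$ for $A\in K$, the space $(K,\rho_s)$ embeds isometrically in $(K,\rho)$. This is the only use of star-shapedness in the construction.

Fix
\[
r=\frac1{20},\qquad\omega=\frac r{100},\qquad\theta=\frac{r^2}{128n^2},
\]
and let $G$ be the least power of two with $G\ge(16en/\theta)^2$. Let $k(\eta)$ be the logarithm of the largest size of an $\eta$-separated subset of $K$ with diameter at most $1$, and write $k=k(\omega)$.

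A \emph{scale} is a number $s=2^i$ with $i\in\mathbb Z$. For each scale choose a maximal $\omega$-separated subset of $(K,\rho_s)$. Let $\pi_s$ send each $A\in K$ to a member of it within $\rho_s$-distance $\omega$. Let $S=m^{-1}\sum_iX_iX_i\T$ be computed from $m$ clean observations.

\begin{definition}\label{def:relations}
Let $A,B\in K$ and let $s$ be a scale.
\begin{enumerate}[label=(\roman*)]
\item $s$ \emph{separates} $A$ and $B$ if $r/5\le\rho_s(A,B)\le r$.
\item $s$ is \emph{active} for $A$ if $A$ has an eigenvalue in $[s/G,sG]$.
\item $B$ \emph{undercuts} $A$ if there are a scale $s$, an index $p$ and a unit vector $w$ with
\[
\rho_s(A,B)\le r,\qquad\lambda_p(A)\le s,\qquad w\T Bw\le\lambda_p(A)\wedge\frac sG,\qquad w\T Aw\ge\theta s .
\]
\item $A$ \emph{beats} $B$ at $s$ if $\|S-\pi_sA\|_Q<\|S-\pi_sB\|_Q$, where $Q=\frac12(\pi_sA+\pi_sB)+sI$ and $\|\Delta\|_Q=\|Q^{-1/2}\Delta Q^{-1/2}\|_F$.
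\item $A$ is \emph{plausible} if $\tr(A^{-1}S)\le2n$.
\end{enumerate}
\end{definition}

Only the last two notions involve the data. The comparison in (iv) is the quadratic one from \cite{ojn}, in a norm adapted to the scale.

\paragraph*{The pilot.} Enumerate a countable dense set $K_0\subseteq K$, and output its first \emph{champion}, or $I$ if there is none. We use Rule I if $L=\log\log(e^e\kappa)$ and Rule II otherwise.
\begin{description}
\item[Rule I.] $A$ is a champion if it beats every $B\in K_0$ at every scale $s\ge1/\kappa$ that separates them.
\item[Rule II.] $A$ is a champion if it is plausible, no plausible $B\in K_0$ undercuts it, and it beats every $B\in K_0$ at every scale that separates them and is active for $A$.
\end{description}

Rule I pays for a union bound over about $\log\kappa$ scales. Rule II pays only for the polynomially many active ones. At the remaining scales, distinct matrices disagree about a direction of very small variance, and the resulting error probabilities are summable.

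\subsection{Estimation error bounds}

The following deterministic lemma is proved in Appendix \ref{app:dichotomy}.

\begin{lemma}\label{lem:dichotomy}
Let $A,B\in K$ with $\rho(A,B)>r$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, some scale $s\ge1/\kappa$ separates them.
\item Either some scale separates them and is active for both, or one of them undercuts the other.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:pilot}
Under Conditions \ref{c3} and \ref{c4}, if $m\ge C(k+L)$, then the estimator above is an $(m,e^{-am})$-pilot.
\end{theorem}

\begin{proof}
Two matrices cannot beat each other at the same scale. By Lemma \ref{lem:dichotomy}, any two champions are therefore within distance $r$. It suffices to show that a true $\Sigma\in K_0$ is a champion with probability at least $1-e^{-am}$. Since $r<1/12$, the result then extends to $K$ by density and Lemma \ref{lem:facts}(ii).

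\medskip\noindent\textbf{Step 1: counting.} For every scale $s$ and integer $q\ge0$,
\begin{equation}\label{eq:cells}
\#\{\pi_{2^{-q}s}B:\ B\in K,\ \rho_s(\Sigma,B)\le r\}\le e^{k(q+1)} .
\end{equation}
For $q=0$ this follows from the definition of $k$ and the isometric embedding. If $\pi_tB=\pi_tB'$, then $\rho_t(B,B')\le2\omega$, and Lemma \ref{lem:facts} gives $\rho_{t/2}(\pi_{t/2}B,\pi_{t/2}B')\le8\omega$. Thus each value of $\pi_t$ is compatible with at most $e^k$ values of $\pi_{t/2}$, and \eqref{eq:cells} follows by induction.

\medskip\noindent\textbf{Step 2: one scale.} Suppose that $s$ separates $\Sigma$ and $B$. Put $A'=\pi_s\Sigma$ and $B'=\pi_sB$. The matrices $\Sigma_s,A'_s,B'_s$ all lie between $Q/1.1$ and $1.1Q$. Hence their distances in $\|\cdot\|_Q$ and in $\rho$ agree within a factor $2$. Let $U=(B'-A')/\|B'-A'\|_Q$. If $\Sigma$ does not beat $B$, then
\[
\langle S-\Sigma,U\rangle_Q\ge\tfrac12\|B'-A'\|_Q-\|\Sigma-A'\|_Q\ge\tfrac14(r/5-2\omega)-2\omega=r/40 .
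\]
The left side is $m^{-1}\sum_i(g_i\T Vg_i-\tr V)$ for standard Gaussian vectors $g_i$ and a symmetric matrix $V$ with
\[
\|V\|_F\le\lambda_1(Q^{-1/2}\Sigma Q^{-1/2})\le2\wedge\frac{\lambda_1(\Sigma)}s .
\]
By Bernstein's inequality, such an average exceeds $x\|V\|_F$ with probability at most $\exp\{-m(x^2\wedge x)/8\}$. Combining this with \eqref{eq:cells}, there is an absolute $a_1>0$ such that
\begin{equation}\label{eq:onescale}
\Prob(\Sigma\text{ fails to beat some }B\text{ separated from it by }s)\le\exp\Big\{k-a_1m\Big(1\vee\frac s{\lambda_1(\Sigma)}\Big)\Big\}.
\end{equation}
The sum over $s\ge1/\kappa$ is at most $(2\log_2\kappa+3)e^{k-a_1m}$. This proves the theorem under Rule I.

\medskip\noindent\textbf{Step 3: Rule II.} At most $n(2\log_2G+1)$ scales are active for $\Sigma$, and \eqref{eq:onescale} applies to each. Also $m\tr(\Sigma^{-1}S)\sim\chi^2_{mn}$, so $\Sigma$ is implausible with probability at most $e^{-m/8}$. It remains to exclude plausible matrices that undercut $\Sigma$.

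Fix an index $p$ and a scale $s\ge\lambda_p(\Sigma)$. Let $t_p$ be the least scale that is at least $\lambda_p(\Sigma)$, and write $s=2^it_p$. Put
\[
t=t_p\wedge(s/G)=2^{-q}s,\qquad\text{where }q=i\vee\log_2G .
\]
Suppose that $B$ undercuts $\Sigma$ with this $p$ and $s$, and let $B'=\pi_tB$. Since $B_t/2\preceq B'_t\preceq2B_t$, there is a unit vector $w$ with
\[
w\T B'_tw\le4t,\qquad w\T\Sigma w\ge\theta s .
\]
Fix one such $w$ for each possible $B'$, without reference to the data. If $B$ is plausible, then $\tr((B'_t)^{-1}S)\le4n$. By Cauchy--Schwarz,
\[
w\T Sw\le(w\T B'_tw)\tr((B'_t)^{-1}S)\le16nt .
\]
Since $\Prob(\chi_m^2\le xm)\le(ex)^{m/2}$, this has probability at most $(16en2^{-q}/\theta)^{m/2}\le2^{-qm/4}$. By \eqref{eq:cells}, there are at most $e^{2kq}\le2^{qm/8}$ possible $B'$ when $m\ge24k$. Summing over $p$ and $i$, some plausible matrix undercuts $\Sigma$ with probability at most
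\[
n\sum_{i\ge0}2^{-(i\vee\log_2G)m/8}\le n(\log_2G+2)G^{-m/8}.
\]
Finally, $\log G\le C\log(en)$. So the three failure probabilities sum to at most $e^{-am}$ when $m\ge C(k+\log(en))$.
\end{proof}

The next lemma makes a pilot robust and refines it. Its proof is in Appendix \ref{app:refine}.

\begin{lemma}\label{lem:refine}
Let $K$ be arbitrary and let $\zeta=10^{-7}$. If $K$ has a $(\lceil N/2\rceil,e^{-\alpha N})$-pilot for some $\alpha>0$, then
\[
\risk(K,N,\varepsilon)\le C_\alpha\big(\ds(\zeta N)^2+\varepsilon^2+N^{-1}\big),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\subsection{A pilot from an arbitrary estimator}

Lemma \ref{lem:refine} needs a failure probability that is exponentially small in the sample size. Repeating an $m$-sample estimator on disjoint blocks gives only $e^{-aN/m}$. We repeat it on random rotations of one sample instead.

Let $\gamma$ denote standard Gaussian measure in any dimension. For a matrix $X$, let $X_{1:m}$ denote its first $m$ rows. Call $\mathcal A\subseteq\R^{M\times n}$ \emph{invariant} if $O\mathcal A=\mathcal A$ for every orthogonal $M\times M$ matrix $O$. The following is proved in Appendix \ref{app:rotation}.

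\begin{lemma}\label{lem:rotation}
There are absolute constants $\tau\in(0,1)$ and $M_0$ such that the following holds for all $n$ and $M\ge M_0$. Let $\mathcal A\subseteq\R^{M\times n}$ be measurable and invariant, and let $m\ge1$ satisfy $16m+\log(1/\gamma(\mathcal A))\le\tau M$. Then for every $\mathcal G\subseteq\R^{m\times n}$ with $\gamma(\mathcal G)\ge1/2$,
\[
\Prob_{X\sim\gamma}(X\in\mathcal A,\ X_{1:m}\in\mathcal G)\ge\tfrac14e^{-16m}\gamma(\mathcal A).
\]
\end{lemma}

\begin{theorem}\label{thm:boost}
Let $K$ be arbitrary. If $m_0\ge1$, $\risk(K,m_0,0)<10^{-11}$ and $N\ge Cm_0$, then $K$ has a $(\lceil N/2\rceil,e^{-aN})$-pilot.
\end{theorem}

\begin{proof}
Take two disjoint samples of size $M=\lfloor N/4\rfloor$. Let $m=\lfloor\tau'M\rfloor\ge m_0$, where $\tau'\le\tau/32$ is a small absolute constant. By Markov's inequality, some estimator based on $m$ observations is within $10^{-5}$ of $\Sigma$ with probability at least $3/4$, for every $\Sigma\in K$. Call this a success.

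Fix $\Sigma$ and write the first sample as $X\Sigma^{1/2}$ with $X\sim\gamma$. Let $\mathcal G$ be the set of $y\in\R^{m\times n}$ such that the estimator succeeds on $y\Sigma^{1/2}$ with probability at least $1/2$. Then $\gamma(\mathcal G)\ge1/2$. For Haar-distributed $O$, the set
\[
\mathcal A=\big\{x:\ \Prob_O((Ox)_{1:m}\in\mathcal G)<\tfrac14e^{-16m}\big\}
\]
is invariant. By invariance,
\[
\Prob(X\in\mathcal A,\ X_{1:m}\in\mathcal G)=\E\big[\mathbf 1_{\mathcal A}(X)\,\Prob_O((OX)_{1:m}\in\mathcal G)\big].
\]
This contradicts Lemma \ref{lem:rotation} unless $\gamma(\mathcal A)<e^{-\tau M/2}$.

Run the estimator on $(OX\Sigma^{1/2})_{1:m}$ for $J=\lceil8Me^{16m}\rceil$ independent rotations $O$. This does not require knowing $\Sigma$. If $X\notin\mathcal A$, all runs fail with probability at most $e^{-M}$. Now use the second sample to run the tournament of Appendix \ref{app:refine} on the $J$ outputs. By \eqref{eq:scheffe} and \eqref{eq:winner}, if some run succeeded, the winner is within $r+10^{-5}<1/12$ of $\Sigma$ except with probability $J\exp(-Mr^2/320000)$. For small $\tau'$ and large $C$, the total failure probability is at most $e^{-aN}$.
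\end{proof}

\section{Combined minimax rate}\label{sec:combined}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Under Conditions \ref{c1}--\ref{c4}, if $N\ge C_1L$, then
\begin{equation}\label{eq:rate}
\big(\varepsilon^2\vee\ds(12N)^2\big)\wedge d^2\ \lesssim\ \risk(K,N,\varepsilon)\ \lesssim\ \big(\varepsilon^2\vee\ds(N/C_1)^2\big)\wedge d^2 .
\end{equation}
The lower bound holds for all $N$. If $1\le N\le L/12$, there is a set satisfying the same conditions whose risk at $\varepsilon=0$ exceeds the right-hand side by a factor $\gtrsim N$.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem:standard}, and the last claim is Theorem \ref{thm:lower}. For the upper bound there are two cases.

\noindent\textbf{Case 1: $\ds(N/C_1)\ge\omega/2$.} The right-hand side is then of order $d^2$, and $\risk\le d^2$.

\noindent\textbf{Case 2: $\ds(N/C_1)<\omega/2$.} Lemma \ref{lem:count} gives $k\le2N/C_1$. For large $C_1\ge1/\zeta$, Theorem \ref{thm:pilot} applies with $m=\lceil N/2\rceil$. Lemma \ref{lem:refine} then bounds the risk by a constant times $\ds(N/C_1)^2+\varepsilon^2+N^{-1}$. Take the minimum with $d^2$, and absorb $N^{-1}\wedge d^2$ using the last inequality of Lemma \ref{lem:standard}.
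\end{proof}

\begin{remark}
For $N<C_1L$, Lemma \ref{lem:standard} shows that the right-hand side of \eqref{eq:rate} is at least $d^2\log2/L$. So for $L\ge12$, the best constant that makes the upper bound valid for all $N$, $\varepsilon$ and $K$ is of order exactly $L$.
\end{remark}

\begin{remark}
In \cite{ojn} the local entropy is non-increasing in the radius, which allows constants to be moved out of the fixed point. This monotonicity fails for $\rho$: the comb with $\Lambda=e^5$ has $\mloc(5,c)\ge\ell$. We therefore keep the constants inside $\ds$. The two sides of \eqref{eq:rate} match up to constant factors in the risk and in the sample size.
\end{remark}

The next theorem assumes neither Condition \ref{c3} nor Condition \ref{c4}, and it applies below the threshold too.

\begin{theorem}\label{thm:additive}
There is an absolute constant $C$ such that, for every set $K$ of positive definite matrices, every $m\ge1$ and every $N\ge Cm$,
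\[
\risk(K,N,\varepsilon)\le C\big(\risk(K,m,0)+\varepsilon^2+N^{-1}\big).
\]
If $K$ is star-shaped, then
\[
\big(\varepsilon^2\vee\risk(K,N,0)\big)\wedge d^2\ \lesssim\ \risk(K,N,\varepsilon)\ \lesssim\ \big(\varepsilon^2\vee\risk(K,m,0)\big)\wedge d^2 .
\]
\end{theorem}

\begin{proof}
We may assume $\risk(K,m,0)<10^{-11}$. Apply Theorem \ref{thm:boost} and Lemma \ref{lem:refine} with $c=2$. For $\zeta N\ge12m$, Lemma \ref{lem:standard} gives $\ds(\zeta N)^2\le128\,\risk(K,m,0)$. This proves the first claim. The second follows from Lemma \ref{lem:standard}, which gives both the lower bound and $N^{-1}\wedge d^2\lesssim\risk(K,m,0)$.
\end{proof}

\section{Examples}\label{sec:examples}

Both corollaries are proved in Appendix \ref{app:examples}.

\subsection{Convex constraints}

\begin{corollary}\label{cor:convex}
After enlarging the absolute constant $C_1$, the bounds \eqref{eq:rate} hold for every convex set $K$ of positive definite matrices and every $N\ge1$.
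\end{corollary}

The threshold therefore distinguishes star-shaped constraints from convex ones. No such distinction arises for the isotropic Gaussian mean \cite{neykov,pn}.

\subsection{Two sets with the same geometry and different rates}

One might try to repair the entropy rate by using radii larger than $1$, or some other metric quantity. The next result rules out every quantity that is stable under bi-Lipschitz maps.

\begin{corollary}\label{cor:twins}
Take $\Lambda=200\log\ell$ in Definition \ref{def:comb}, and suppose that $N\log\Lambda+2\le\log\ell$. The map $\Sigma_j^-(t)\mapsto\Sigma_j^+(t)$ is a bijection from $K^-$ to $K^+$ that changes every distance by a factor at most $3$. Nevertheless,
\[
\risk(K^-,N,0)\ge\frac12\qquad\text{and}\qquad\risk(K^+,N,0)\le\frac CN .
\]
\end{corollary}

Here $n=2\ell$, so the corollary covers sample sizes up to order $\log n/\log\log n$.

\section{Conclusions and Future Work}

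In the capped affine-invariant loss, the entropy description of \cite{ojn} holds uniformly over star-shaped sets once $N$ is of order $\log n\wedge\log\log\kappa$, and no smaller order suffices. The corruption term needs no assumption on the constraint set.

Three questions remain open here. Our estimators are not computationally efficient. We have not proved an analogue of Theorem \ref{thm:additive} for the ordinary Frobenius loss under an upper eigenvalue bound alone. Finally, the range of Corollary \ref{cor:twins} falls short of the threshold by a factor $\log\log n$.

\begin{thebibliography}{99}
\bibitem{ojn} S. Ozminkowski, H. Jiang and M. Neykov, ``Statistical guarantees for covariance estimation with adversarial corruption under constraints,'' arXiv:2610.10840, 2026.
\bibitem{neykov} M. Neykov, ``On the minimax rate of the Gaussian sequence model under bounded convex constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, pp. 1244--1260, 2023.
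\bibitem{pn} A. Prasadan and M. Neykov, ``Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints,'' \emph{Ann. Statist.}, vol. 54, pp. 490--515, 2026.
\bibitem{peng} T. Peng and M. Neykov, ``Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints,'' arXiv:2610.36283, 2026.
\bibitem{hammami} A. Hammami, ``Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints,'' arXiv:2612.01712, 2026.
\bibitem{dkk} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' \emph{SIAM J. Comput.}, vol. 48, pp. 742--864, 2019.
\bibitem{ashtiani} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan, ``Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes,'' \emph{J. ACM}, vol. 67, 2020.
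\bibitem{dmr2} L. Devroye, A. Mehrabian and T. Reddad, ``The minimax learning rates of normal and Ising undirected graphical models,'' \emph{Electron. J. Statist.}, vol. 14, 2020.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal and J. Ullman, ``Privately learning high-dimensional distributions,'' in \emph{COLT}, 2019.
\bibitem{dl} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{cgr} M. Chen, C. Gao and Z. Ren, ``A general decision theory for Huber's $\epsilon$-contamination model,'' \emph{Electron. J. Statist.}, vol. 10, pp. 3752--3774, 2016.
\bibitem{lecam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol. 1, pp. 38--53, 1973.
\bibitem{birge} L. Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 65, pp. 181--237, 1983.
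\bibitem{yb} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, pp. 1564--1599, 1999.
\bibitem{bbkl} S. Ben-David, A. Bie, G. Kamath and T. Lechner, ``Distribution learnability and robustness,'' in \emph{NeurIPS}, 2023. arXiv:2406.17814.
\bibitem{lbk} T. Lechner, A. Bie and G. Kamath, ``On the learnability of distribution classes with adaptive adversaries,'' arXiv:2509.05137, 2025.
\bibitem{hklm} M. Hopkins, D. Kane, S. Lovett and G. Mahajan, ``Realizable learning is all you need,'' arXiv:2111.04746, 2021.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{girardi} F. Girardi, F. Witteveen, F. A. Mele, L. Bittel, S. F. E. Oliviero, D. Gross and M. Walter, ``Is it Gaussian? Testing bosonic quantum states,'' arXiv:2510.07305, 2025.
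\bibitem{bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{dmr} L. Devroye, A. Mehrabian and T. Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, pp. 211--227, 1973.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:lower} (lower bound)}\label{app:lower}

We use Fano's inequality in this form: if $M$ laws each have divergence at most $\chi$ from a common law, then every test among them has average error at least $1-(\chi+\log2)/\log M$. For two laws, the average error is at least $(1-\TV)/2$.

\begin{proof}[Proof of Lemma \ref{lem:standard}]
Let $\delta\in(0,1]$ satisfy $12N\delta^2\le\log M$, where $M=\mloc_K(\delta,c)$. Then $M\ge2$. Take a local packing of size $M$. If $M\ge16$, Fano's inequality and Lemma \ref{lem:facts}(i) give testing error at least $2/3$. If $M<16$, the sample laws of two packing points have divergence at most $4N\delta^2\le1$, so by Pinsker's inequality their testing error is at least $1/8$. In both cases the risk is at least $(\delta/2c)^2/8$.

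A star-shaped set is connected, so for each $u\in(0,d)$ it contains $A,B$ with $\rho(A,B)=u$. Thus $\mloc_K(u,c)\ge2$, which gives the bound on $\ds$. Taking $u=(d\wedge N^{-1/2})/2$ in the two-point bound gives $\risk\gtrsim d^2\wedge N^{-1}$.

Finally take $u=(d\wedge\varepsilon)/2$, and couple samples from $P_A$ and $P_B$ maximally, one observation at a time. They differ in at most $\varepsilon N/2$ places in expectation, and so in at most $\varepsilon N$ places with probability at least $1/2$. Under $A$, the adversary substitutes the coupled sample whenever the budget permits. The result is within total variation $1/2$ of $P_B^{\otimes N}$, so $\risk\gtrsim u^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comb}]
On diagonal matrices, $\rho$ is the Euclidean distance between the logarithms of the diagonals. Put
\[
y_j(t)=\log(t+(1-t)b_j),\qquad h_j=y_{j-1}-y_j\ge0 .
\]
Then $0=y_0'\le y_1'\le\dots\le y_\ell'$, so each $h_j$ is non-increasing. The last $\ell$ logarithmic coordinates of $\Sigma_j^\pm(t)$ all equal $y_\ell(t)$. The first $\ell$ are
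\begin{equation}\label{eq:coords}
(y_1,\dots,y_\ell)+h_je_j\quad\text{for }K^+,\qquad(y_0,\dots,y_{\ell-1})-h_je_j\quad\text{for }K^-,
\end{equation}
where $h_0e_0$ means $0$.

Fix a ball of radius $\delta\le1$ about $\Sigma^\pm_{j_0}(t_0)$. The parameters $t$ of its points lie in the interval
\[
\mathcal T=\{t\in[0,1]:|y_\ell(t)-y_\ell(t_0)|\le\delta/\sqrt\ell\}.
\]
Let $t_*=\min\mathcal T<1$. On $\mathcal T$, every $y_i$ varies by at most $2\delta/\sqrt\ell\le\delta$. Each arc $\{\Sigma_j^\pm(t):t\in\mathcal T\}$ has length at most $\sqrt{2\ell}\cdot2\delta/\sqrt\ell\le3\delta$.

Suppose that arc $j\notin\{0,j_0\}$ meets the ball. Comparing $j$th coordinates gives $h_j(t_*)\le3\delta$. If $h_j(t_*)\le\delta/(8c)$, the whole arc lies within $\delta/(8c)$ of arc $0$. We count the other indices, for which $\delta/(8c)<h_j(t_*)\le3\delta$. With $s=t_*/(1-t_*)$,
\[
e^{h_j(t_*)}-1=(\Lambda-1)\frac{b_j}{b_j+s}.
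\]
The left side lies in $(\delta/(8c),21\delta]$. Since $\Lambda\ge e^5$, this forces $b_j<s$, so the right side is between $\frac12$ and $1$ times $(\Lambda-1)b_j/s$. The corresponding numbers $b_j$ are therefore within a factor $336c$ of one another. There are at most $3+\log c$ of them.

So the ball is covered by the $\delta/(8c)$-neighborhoods of at most $5+\log c$ arcs. Cut each arc into $\lceil6c\rceil$ pieces of length at most $\delta/(2c)$. The neighborhood of a piece has diameter less than $\delta/c$. Hence $\mloc_{K^\pm}(\delta,c)\le(6c+1)(5+\log c)\le c^7$.

For the risk, the matrices $\Sigma_1^-,\dots,\Sigma_\ell^-$ are at mutual distance $\sqrt2\log\Lambda>2$, and
\[
\KL(P_{\Sigma_j^-}\|P_{\Sigma_0^-})=\tfrac12(\Lambda^{-1}-1+\log\Lambda)\le\tfrac12\log\Lambda .
\]
By Fano's inequality, decoding to the nearest of these matrices fails with average probability at least $1/2$. Each failure has loss $1$.
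\end{proof}

\section{Proofs for Section \ref{sec:upper} (upper bound)}

\subsection{Proof of Lemma \ref{lem:dichotomy}}\label{app:dichotomy}

Write $D_s=D_s(A,B)$. Since $D_0>r$, there are $0<s_1<s_2$ with $D_{s_1}=r$ and $D_{s_2}=r/2$. For any $s'\in[s_1,s_2]$, the scale $s\in[s',2s')$ satisfies $r/4\le D_s\le r$. By Lemma \ref{lem:facts}(i), it separates $A$ and $B$.

For (i), formula \eqref{eq:terms} gives $r<D_0\le(1+\kappa s_2)D_{s_2}$. So $s_2>1/\kappa$, and we take $s'=s_2$.

For (ii), put $\theta_0=r^2/(4n^2)=32\theta$. Some term $f=f_{ij}$ of \eqref{eq:terms} satisfies $f(s_1)-f(s_2)\ge3\theta_0$. Choose $s'\in[s_1,s_2]$ with $f(s')=f(s_1)-\theta_0$, so that $\theta_0\le f(s')\le r^2$. Let $s$ be the scale in $[s',2s')$. Then
\[
1+\frac1{4n^2}\le\frac{f(0)}{f(s')}\le\Big(1+\frac{s'}{\alpha_i\wedge\beta_j}\Big)^2,
\qquad
\theta_0\le f(s')\le\frac{(\alpha_i\vee\beta_j)\langle u_i,v_j\rangle^2}{s'} .
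\]
It follows that one of the matrices has a unit eigenvector $v$ with eigenvalue at most $12n^2s$, along which the other matrix has variance at least $\theta_0s/2$.

If $s$ is active for both matrices, we are done. Otherwise, every eigenvalue of one of them is above $sG$ or below $s/G$. Since $\rho_s(A,B)\le r$, we have $A_s/1.1\preceq B_s\preceq1.1A_s$. Comparing eigenvalues, there is an index $p$ such that both matrices satisfy
\[
\lambda_l\ge sG/2\quad(l<p),\qquad\lambda_l\le s\quad(l\ge p),
\]
and one of them has $\lambda_p<s/G$. Here $p\le n$ because $12n^2<G/2$. Name the matrices so that $\lambda_p(B)\le\lambda_p(A)$. Then $\lambda_p(B)\le\lambda_p(A)\wedge(s/G)$.

Let $W_A$ and $W_B$ be the spans of the eigenvectors with index at least $p$. Define $\beta$ by
\[
\beta s=\max\{w\T Aw:\ w\in W_B,\ \|w\|_2=1\}.
\]
If $\beta\ge\theta$, then $B$ undercuts $A$. We may therefore assume $\beta\le1$, and we prove $\beta\ge\theta$ in each of two cases.

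\medskip\noindent\textbf{Case 1: $v$ is the eigenvector of $B$.} Then $v\in W_B$, so $\beta\ge\theta_0/2$.

\medskip\noindent\textbf{Case 2: $v$ is the eigenvector of $A$.} Then $v\in W_A$ and $v\T Bv\ge\theta_0s/2$. Decompose $w\in W_B$ as $w_0+w_1$, with $w_0\in W_A$ and $w_1\perp W_A$. Then
\[
\tfrac12sG\|w_1\|_2^2\le w_1\T Aw_1\le w\T Aw\le\beta s\|w\|_2^2 .
\]
In particular $\|w_1\|_2^2\le\|w\|_2^2/2$. So $w\mapsto w_0$ is injective, and hence bijective because the dimensions agree. Choose $w$ with $w_0=v$. Then $\|w\|_2^2\le2$, and
\[
w_1\T Bw_1\le1.1\,w_1\T A_sw_1\le2w_1\T Aw_1\le4\beta s .
\]
Consequently
\[
\theta_0s/2\le v\T Bv\le2w\T Bw+2w_1\T Bw_1\le4s/G+8\beta s .
\]
Since $4/G\le\theta_0/4$, we get $\beta\ge\theta_0/32=\theta$. \qed

\subsection{Proof of Lemma \ref{lem:refine}}\label{app:refine}

\noindent\textbf{The tournament.} Fix an order for each pair $A,B$, and let $E=\{p_A>p_B\}$. Say that $A$ \emph{dominates} $B$ if the observed frequency of $E$ is at least $(P_A(E)+P_B(E))/2$. Otherwise $B$ dominates $A$.

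Suppose that $\rho(\Sigma,A)\le\eta$, $\varepsilon\le\eta$ and $u=\rho(A,B)\wedge1\ge1600\eta$. By Lemma \ref{lem:facts}(ii), in either order, $B$ can dominate $A$ only if the clean frequency deviates from its mean, in a given direction, by at least $\frac12\TV(P_A,P_B)-2\eta\ge u/800$. Hoeffding's inequality gives
\begin{equation}\label{eq:scheffe}
\Prob(\text{some corruption makes }B\text{ dominate }A)\le\exp(-Nu^2/320000).
\end{equation}
For a finite set $\mathcal S$, let $T(A)$ be the largest distance from $A$ to a member of $\mathcal S$ that dominates it, or $0$ if there is none. The winner $\hat\Sigma$ minimizes $T$ over $\mathcal S$. Since one member of each pair dominates the other,
\begin{equation}\label{eq:winner}
\rho(\hat\Sigma,A)\le T(A)\qquad\text{for all }A\in\mathcal S .
\end{equation}

\noindent\textbf{A robust pilot.} Put $\eta=3\ds(\zeta N)\vee\varepsilon\vee N^{-1/2}$. As the loss is at most $1$, we may assume that $\eta\le1/1600$ and that $\eta$ is small in terms of $\alpha$. Let $o=\lfloor\varepsilon N\rfloor$. For each index set $I$ of size $N-2o$, let $\bar\Sigma_I$ be the pilot applied to the first $\lceil N/2\rceil$ observations in $I$. Let $\mathcal E$ be the event that, on the clean sample, all these estimates are within $1/12$ of $\Sigma$. Then
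\[
\Prob(\mathcal E^c)\le\binom N{2o}e^{-\alpha N}\le e^{-\alpha N/2}.
\]

On the observed sample, look for a set $J$ of size $N-o$ such that $\{\bar\Sigma_I:I\subseteq J\}$ has diameter at most $1/6$. Let $\tilde\Sigma$ be one of these estimates, or an arbitrary matrix if there is no such $J$. On $\mathcal E$, any $N-o$ uncorrupted indices form a valid $J$. Moreover, every valid $J$ contains an uncorrupted $I$. Hence $\rho(\tilde\Sigma,\Sigma)\le1/4$ on $\mathcal E$.

\medskip\noindent\textbf{Refinement.} Fix a maximal $\eta$-separated set $\mathcal N\subseteq K$. Run the tournament on the finite set $\mathcal S=\mathcal N\cap\mathbb B(\tilde\Sigma,1/2)$, returning $\tilde\Sigma$ if it is empty. Fix $A\in\mathcal N$ within $\eta$ of $\Sigma$. On $\mathcal E$ we have $A\in\mathcal S\subseteq\mathcal N\cap\mathbb B(A,1)$, and the last set does not depend on the data.

For $u\ge1600\eta$, apply Lemma \ref{lem:count} and \eqref{eq:scheffe} to the shells $2^iu<\rho(A,\cdot)\le2^{i+1}u\wedge1$. This gives
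\[
\Prob(\mathcal E,\ T(A)>u)\le\sum_{i\ge0}\exp\Big\{4^iNu^2\Big(8\zeta-\frac1{320000}\Big)\Big\}\le2e^{-Nu^2/640000}.
\]
By \eqref{eq:winner} and integration, the risk is at most $C\eta^2+e^{-\alpha N/2}\le C_\alpha\eta^2$. \qed

\subsection{Proof of Lemma \ref{lem:rotation}}\label{app:rotation}

Write $H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\TV\le H\le\sqrt{\KL}$. Let $\mathsf R(x,y)=(x+y,x-y)/\sqrt2$. The first lemma is the classical counterpart of \cite[Theorem 4]{girardi}. We prove the form that we need.

\begin{lemma}\label{lem:stability}
Let $\mu$ be a law on $\R^n$ with an even density and $H(\mu,\gamma)\le1/4000$. Then there is $A$ with $\rho(A,I)\le1/10$ and $H(\mu,P_A)\le6H(\mu^{\otimes2},\mathsf R\mu^{\otimes2})$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:facts}(ii), every $A$ with $H(\mu,P_A)\le1/4000$ lies in the compact ball $\mathbb B(I,1/10)$. So a minimizer $A$ of $H(\mu,P_A)$ exists and lies in that ball. Change variables so that $P_A=\gamma$.

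Write $\psi=(d\mu/d\gamma)^{1/2}=\alpha+\phi$, where $\int\phi\,d\gamma=0$, and let $\beta=\|\phi\|_{L^2(\gamma)}$. Then $\alpha^2+\beta^2=1$ and $\beta\le H(\mu,\gamma)\le\sqrt2\beta$. The function $\phi$ is even. The first-order condition for $A$ makes it orthogonal to every $x\T Vx-\tr V$. So its Hermite expansion starts at degree $4$, and $\E\phi(Y)\phi(Y')\le\beta^2/4$ for standard Gaussian vectors $Y,Y'$ with correlation $1/\sqrt2$.

Let $\Psi(x,y)=\psi(x)\psi(y)$. Expanding the products gives
\[
\langle\Psi,\phi(x)\rangle=\alpha\beta^2,\qquad\langle\Psi\circ\mathsf R,\phi(x)\rangle\le\tfrac12\alpha\beta^2+\beta^3 .
\]
By Cauchy--Schwarz, $\|\Psi-\Psi\circ\mathsf R\|_2\ge\beta(\alpha/2-\beta)\ge\beta/4$.
\end{proof}

\begin{lemma}\label{lem:onerow}
Let $\tau_0=4000^{-2}/8$, and let $M$ exceed a large absolute constant. Let $\nu$ be $\gamma$ conditioned on an invariant subset of $\R^{M\times n}$ of measure at least $e^{-\tau_0M}$. Then the law $\nu_1$ of its first row satisfies
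\[
\nu_1(E)\ge\gamma(E)^2/8\qquad\text{whenever }\gamma(E)\ge M^{-2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: conditioning makes a few rows nearly Gaussian.} For $X\sim\nu$, let $I_i$ be the expected divergence from $\gamma$ of the law of $X_{i+1}$ given $X_{1:i}$. The chain rule gives $\sum_{i<M}I_i\le\tau_0M$. By exchangeability, $I_{i+1}-I_i$ is the mutual information of $X_{i+1}$ and $X_{i+2}$ given $X_{1:i}$. So $I_i$ is non-decreasing, and $I_i\le2\tau_0$ for $i\le M/2$.

Let $j=\lceil50\log^2M\rceil$. By pigeonhole, some $i\le M/2-j$ has $I_{i+j}-I_i\le8\tau_0j/M$. Given $X_{1:i}=z$, let $\mu_z$ be the law of the next row and $\nu_z$ the law of the next $j$ rows. The law $\nu_z$ is invariant under orthogonal $j\times j$ matrices. Also
\[
\E\KL(\nu_z\|\mu_z^{\otimes j})=\sum_{l=0}^{j-1}(I_{i+l}-I_i)\le8\tau_0j^2/M .
\]
By Markov's inequality, with probability at least $1/2$ over $z$,
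\[
\KL(\mu_z\|\gamma)\le8\tau_0\qquad\text{and}\qquad\KL(\nu_z\|\mu_z^{\otimes j})\le j^2/M .
\]
Fix such a $z$. Invariance shows that $\mu_z$ is even and that $H(\mu_z^{\otimes2},\mathsf R\mu_z^{\otimes2})\le2j/\sqrt M$. Lemma \ref{lem:stability} gives $A$ with $\rho(A,I)\le1/10$ and, for large $M$,
\[
\TV(\nu_z,P_A^{\otimes j})\le(j+12j^{3/2})/\sqrt M\le1/100 .
\]

\noindent\textbf{Step 2: averaging over directions.} Put $p=P_A(E)$. By Lemma \ref{lem:facts}(iii), $p\ge\gamma(E)^2/2\ge M^{-5}$. Let $u,v$ be independent uniform unit vectors in $\R^j$, and define $F(x)=\Prob_u(x\T u\in E)$ for $x\in\R^{j\times n}$. By invariance, $F$ has mean $\mu_z(E)$ under $\nu_z$ and mean $p$ under $P_A^{\otimes j}$.

Gaussian hypercontractivity \cite{nelson} says that two vectors with law $P_A$ and correlation $\varrho$ both lie in $E$ with probability at most $p^{2/(1+|\varrho|)}$. Since $\E e^{x\langle u,v\rangle}\le e^{x^2/(2j)}$,
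\[
\int F^2\,dP_A^{\otimes j}\le p^2\,\E e^{2|\langle u,v\rangle|\log(1/p)}\le2p^2e^{2\log^2(1/p)/j}\le2ep^2 .
\]
Apply Cauchy--Schwarz to the positive part of $P_A^{\otimes j}-\nu_z$. This gives
\[
\mu_z(E)\ge p-\sqrt{2ep^2/100}\ge p/2\ge\gamma(E)^2/4 .
\]
Averaging over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rotation}]
Take $\tau=\tau_0/2$, and note that $m\le M/2$. Let $Y_1,\dots,Y_m$ be independent standard Gaussian rows. Let $q_i$ be the Gaussian measure of the section of $\mathcal A$ whose first $i$ rows are $Y_{1:i}$. Then $q_0=\gamma(\mathcal A)$, and the probability to be bounded is $\E[q_m\mathbf 1_{\mathcal G}(Y_{1:m})]$.

Suppose that $i<m$ and $q_i\ge e^{-\tau M}$. The section is invariant and has at least $M/2$ rows, so Lemma \ref{lem:onerow} applies to it. As a function of $Y_{i+1}$, the ratio $q_{i+1}/q_i$ is the density $d\nu_1/d\gamma$. The set $E$ on which this density is at most $t$ has $\nu_1(E)\le t\gamma(E)$. Therefore
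\[
\Prob(q_{i+1}/q_i\le t\mid Y_{1:i})\le8t\vee4M^{-2}.
\]

Define $\xi_{i+1}=M\wedge\log_+(q_i/q_{i+1})$ if $q_i\ge e^{-\tau M}$, and $\xi_{i+1}=0$ otherwise. Integrating the last bound gives $\E\xi_{i+1}\le\log8+1+4/M\le4$. So $\sum_{i\le m}\xi_i\le16m$ with probability at least $3/4$.

On that event the truncation at $M$ is never active. By induction,
\[
q_i\ge q_0e^{-\xi_1-\dots-\xi_i}\ge q_0e^{-16m}\ge e^{-\tau M}\qquad\text{for all }i\le m .
\]
This event and $\{Y_{1:m}\in\mathcal G\}$ occur together with probability at least $1/4$.
\end{proof}

\section{Proofs for Section \ref{sec:examples} (examples)}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
We construct an $(m,e^{-am})$-pilot whenever $m\ge C(k(\omega')+1)$, for an absolute constant $\omega'$. The proof of Theorem \ref{thm:main} then applies with $\omega'$ in place of $\omega$ and $1$ in place of $L$. For $N<C_1$, the upper bound is immediate from Lemma \ref{lem:standard}.

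With $x_i=\log\mu_i$, set
\[
\beta(A,B)=-\log\int\sqrt{p_Ap_B}=\tfrac12\sum_i\log\cosh(x_i/2)\asymp\sum_i(x_i^2\wedge|x_i|).
\]
There is an absolute $\beta_0>0$ with $\beta(A,B)\ge\beta_0$ whenever $\rho(A,B)>r$. Let $\omega'=\omega\wedge(\sqrt{\beta_0}/2)$, and enumerate a maximal $\omega'$-separated set $\mathcal N\subseteq K$. Output the first member whose likelihood exceeds that of every member at distance more than $r$ from it, if there is one.

Fix $A\in\mathcal N$ within $\omega'$ of $\Sigma$. If $A$ has this property, the output is within $r+\omega'<1/12$ of $\Sigma$. For $\rho(A,B)>r$, the likelihood of $B$ is at least that of $A$ with $P_A$-probability at most $e^{-m\beta(A,B)}$. By Lemma \ref{lem:facts}(iii), its $P_\Sigma$-probability is at most $e^{-m\beta(A,B)/4}$.

It remains to count these $B$. After simultaneous diagonalization, the segment from $A$ to $B$ has logarithmic coordinates $\log(1+t(\mu_i-1))$. Each is monotone in $t$, with speed at most $2|x_i|$ when $|x_i|\le1$. So the length of the segment is at most
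\[
2\Big(\sum_{|x_i|\le1}x_i^2\Big)^{1/2}+\sum_{|x_i|>1}|x_i|\le C\beta(A,B).
\]
The segment lies in $K$. Hence $B$ is reached from $A$ by at most $C\beta(A,B)$ steps in $\mathcal N$, each of length at most $1/2$. Each step has at most $e^{k(\omega')}$ choices. The failure probability is therefore at most
\[
\sum_{i\ge1}\exp\{Ck(\omega')(i+1)-mi\beta_0/4\}\le e^{-am}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:twins}]
For parameters $(j,t)$ and $(j',t')$, put
\[
z=\sqrt\ell\,(y_\ell(t)-y_\ell(t')),\qquad h=h_j(t)e_j-h_{j'}(t')e_{j'} .
\]
By \eqref{eq:coords}, the squared distance in $K^\pm$ is $z^2+\|x_\pm\pm h\|_2^2$ for a vector $x_\pm$ with $\|x_\pm\|_2\le|z|$. Both squared distances lie between $1/3$ and $3$ times $z^2+\|h\|_2^2$. This proves the first claim. The bound for $K^-$ is Lemma \ref{lem:comb}.

For $K^+$, let $\Sigma=\Sigma_j^+(t)$ and $v_i=e^{y_i}$. Let $S$ be the sample second moment matrix, and let $\hat v$ be the average of its last $\ell$ diagonal entries. Choose $\hat t\in[0,1]$ to minimize $|y_\ell(\hat t)-\log\hat v|$. Then for all $i$,
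\[
|y_i(\hat t)-y_i(t)|\le\Delta:=|\log(\hat v/v_\ell(t))| .
\]
Let $\hat J$ consist of the indices $1\le i\le\ell$ with
\[
S_{ii}\ge\Lambda v_i(\hat t)/8\qquad\text{or}\qquad\Lambda^{-3}\le b_i/v_\ell(\hat t)\le\Lambda .
\]
The estimator is $\Sigma_0^+(\hat t)$ with its $i$th diagonal entry replaced by $S_{ii}$ for each $i\in\hat J$.

Let $J$ consist of the indices $1\le i\le\ell$ with $i=j$ or $\Lambda^{-4}\le b_i/v_\ell(t)\le\Lambda^2$. This set is deterministic and has at most $8$ elements. Let $\mathcal E$ be the event that $\hat v/v_\ell(t)$ and all $S_{ii}/\Sigma_{ii}$ with $i\in J$ lie in $[1/2,2]$, and that $S_{ii}<\Lambda\Sigma_{ii}/16$ for all $i\le\ell$. Chebyshev's inequality and $\Prob(\chi_N^2\ge Nx)\le2^{N/2}e^{-Nx/4}$ give $\Prob(\mathcal E^c)\le C/N$.

On $\mathcal E$ we have $\hat J\subseteq J$. For $j\ge1$, use $e^{h_j(t)}-1=(\Lambda-1)(1-t)b_j/v_j(t)$ and consider three cases.
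\begin{itemize}
\item If $b_j<\Lambda^{-2}v_\ell(t)$, then $h_j(t)\le1/\Lambda$.
\item If $\Lambda^{-2}v_\ell(t)\le b_j\le2v_\ell(t)$, then $j\in\hat J$ by the second criterion.
\item If $b_j>2v_\ell(t)$, then $t\le(1-t)b_j$. So $e^{h_j(t)}\ge\Lambda/2$, and $j\in\hat J$ by the first criterion.
\end{itemize}
Therefore, on $\mathcal E$,
\[
\rho(\hat\Sigma,\Sigma)^2\le\sum_{i\in J}\log^2(S_{ii}/\Sigma_{ii})+4\ell\Delta^2+2\Lambda^{-2}.
\]
On $[1/2,2]$ we have $|\log x|\le2|x-1|$. The ratios $S_{ii}/\Sigma_{ii}$ and $\hat v/v_\ell(t)$ have mean $1$ and variances $2/N$ and $2/(N\ell)$. Since also $\Lambda\ge N$, the risk is at most $C/N$.
\end{proof}

\end{document}
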